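# Global asymptotic normality for quantum models of fixed finite rank, and a Chern class obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum local asymptotic normality replaces $n$ copies of an unknown state by a Gaussian model in a shrinking neighbourhood of a known state. We remove the localisation. For every compact set of states of fixed finite rank on a separable Hilbert space, the i.i.d. model is asymptotically equivalent, over the whole set, to an explicit quantum Gaussian model built from the square-root likelihood ratio. Neither smoothness nor nondegeneracy of eigenvalues is assumed. The Gaussian model contains a noise term that diverges arbitrarily slowly, and this has a topological reason. A compact manifold of isospectral finite dimensional states admits a Gaussian approximation with finitely many modes and bounded, slowly varying covariance if and only if a weighted first Chern class vanishes. In particular, the literal quantum version of Le Cam's global approximation theorem fails on every neighbourhood of the maximally mixed qubit state.

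## 1. Introduction

A statistician holds $n$ identically prepared quantum systems and knows only that their state $\rho$ lies in a set $\mathcal S$. Quantum local asymptotic normality (QLAN) says that the systems behave like a Gaussian model if $\rho$ is close to a known state $\rho_0$. But the statistician has no $\rho_0$. Can one Gaussian model stand in for the $n$ systems on all of $\mathcal S$, for every decision problem at once?

We begin with the classical answer. For a regular identifiable family with compact parameter set and Fisher information $J_\theta$, the i.i.d. model is asymptotically equivalent, over the whole parameter set, to
$$\{N(\sqrt n\,\theta,\ J_\theta^{-1})\}. \tag{1.1}$$
This is due to Le Cam [11]; see also [13]. Square roots of densities give a form that needs no parametrisation. A multinomial model with probabilities bounded away from zero is equivalent to $\{N(2\sqrt{np},I)\}$ [4]. Nussbaum [14] proved the corresponding theorem for densities that are bounded below and have smoothness greater than $1/2$.

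The quantum results known to us are local. Guţă and Kahn [7, 9] constructed channels between the i.i.d. model and a Gaussian shift near a faithful state with simple eigenvalues. There are versions for pure states in infinite dimension [2], for low-rank states [10] and for unitary orbits [20]. Yamagata, Fujiwara and Gill [19] introduced an operator likelihood ratio and a weak form of QLAN that tolerates degenerate spectra. Fujiwara and Yamagata [5, 6] developed this into theories of contiguity and efficiency.

The passage to an unknown $\rho_0$ is left open in [19, Sections 3.3 and 4]. For particular tasks it has been carried out by combining a preliminary estimate with a local procedure, notably for compression [21] and estimation [22]. Such a scheme produces a Gaussian state in a frame that depends on the random estimate. It does not produce a Gaussian model indexed by $\rho$.

The purpose of this paper is to prove a global theorem and to determine how it must differ from the classical one. There are three results.

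1. Every compact set of states of fixed finite rank, in finite or infinite dimension, is globally equivalent to a Gaussian model (Theorem 2.2 and Corollary 2.3). The drift is $\sqrt n\,R\sqrt\tau$, where $R$ is the square-root likelihood ratio of $\rho$ with respect to a dominating state $\tau$. The model includes a slowly diverging noise term.
2. For compact isospectral manifolds in finite dimension, a model with a fixed covariance function, as in (1.1), can be used if and only if a weighted first Chern class vanishes (Theorem 2.6).
3. No open set of pure qubit states, however small, is equivalent to a family of coherent states (Theorem 2.7). Thus the local white noise approximation of [2] has no global version.

The first result uses the random purification channel of Tang, Wright and Zhandry [17], which has previously served to reduce mixed-state estimation to pure-state estimation [15, 23]. It also uses Poissonisation, a classical device [12, 14]. We add a measurement that fixes the unitary freedom of the purification while barely disturbing the state. The second result resembles the obstruction to localised Wannier functions [18]. The third is a statistical relative of Calabi's theorem that projective space has no holomorphic isometric immersion into Hilbert space [3].

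Section 2 states the results. Section 3 applies them to the Holevo bound with unknown parameter and to qubit and spin models. Section 4 lists open questions, and Appendix A contains the proofs.

The limits of this work should be noted. We do not treat infinite rank, or sets on which an eigenvalue tends to zero. The Chern class criterion is necessary and sufficient for isospectral models; for other models it gives only a necessary condition. The rates are not claimed to be optimal.

## 2. Main results

Throughout, $\mathcal H$ is a separable Hilbert space, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_1$ is the trace norm. Compactness of a set of states refers to the trace norm. We write $A^+$ for the Moore–Penrose inverse.

### 2.1. Likelihood ratio and amplitude

**Definition 2.1.** Let $\tau$ be a state of finite rank $m$. Put $\mathcal K=\operatorname{supp}\tau$ and $T=\sqrt\tau:\mathcal K\to\mathcal H$. A set $\mathcal S$ of states is *dominated by $\tau$ with constant $c>0$* if, for each $\rho\in\mathcal S$, the matrix $P_\rho=(T^*\rho T)^{1/2}$ has the same rank as $\rho$ and has no eigenvalue in $(0,c)$. The *amplitude* of $\rho$ is
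$$W_\rho=\rho\,T P_\rho^+ .$$

In the polar decomposition $\sqrt\rho\,T=UP_\rho$, the rank condition makes $U$ map onto $\operatorname{supp}\rho$. Hence $W_\rho=\sqrt\rho\,U$, and
$$W_\rho W_\rho^*=\rho,\qquad T^*W_\rho=P_\rho,\qquad \ker W_\rho=\ker P_\rho. \tag{2.1}$$
The positive operator $R=W_\rho P_\rho^+W_\rho^*$ satisfies $W_\rho=R\sqrt\tau$ and $\rho=R\tau R$. It is the square-root likelihood ratio of [5]. If $\rho$ and $\tau$ are mutually absolutely continuous in the sense of [19], then
$$W_\rho=e^{\mathcal L(\rho|\tau)/2}\sqrt\tau ,$$
where $\mathcal L$ is the quantum log-likelihood ratio. If $\dim\mathcal H=D<\infty$ and $\tau=I/D$, then $W_\rho=\sqrt\rho$.

### 2.2. Gaussian models and Le Cam distance

Let $S$ be a real skew-symmetric matrix. We write $\mathrm{CCR}(S)$ for the von Neumann algebra generated by observables $X_j$ with $\frac i2[X_j,X_k]=S_{jk}$. The kernel of $S$ corresponds to classical variables. For $V>0$ with $V+iS\ge0$, the Gaussian state $N(a,V+iS)$ has characteristic function $\exp(i\xi^{\mathsf T}a-\frac12\xi^{\mathsf T}V\xi)$. It is norm continuous in $(a,V)$. See [8, 6] for background.

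For a vector $Z$ in a complex Hilbert space, $\chi(Z)$ denotes the coherent state with amplitude $Z$ on the symmetric Fock space. The symplectic form is $\omega_0(Y,Z)=\operatorname{Im}\langle Y,Z\rangle$.

For models $\mathcal E=\{\phi_\theta\}$ and $\mathcal F=\{\psi_\theta\}$ with the same index set, put
$$\delta(\mathcal E,\mathcal F)=\inf_\Lambda\sup_\theta\|\Lambda(\phi_\theta)-\psi_\theta\|_1,\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$
where $\Lambda$ ranges over quantum channels. Two sequences of models are *asymptotically equivalent* if $\Delta\to0$. A procedure for one can then be transferred to the other, with uniformly negligible change of risk for every bounded loss.

### 2.3. Global asymptotic normality

Let $\mathcal E_n=\{\rho^{\otimes n};\rho\in\mathcal S\}$. Let $\mathfrak h$ be the Hilbert–Schmidt space of operators $\mathcal K\to\mathcal H$. Let $H$ be a standard Gaussian vector in the real Euclidean space of Hermitian matrices on $\mathcal K$, so that $\mathbb E\|H\|^2=m^2$. For $L>0$ define
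$$\gamma_{n,L}(\rho)=\mathbb E\,\chi\big(W_\rho(\sqrt n\,I+iLH)\big),\qquad \mathcal G_{n,L}=\{\gamma_{n,L}(\rho);\rho\in\mathcal S\}. \tag{2.2}$$
This is a Gaussian state on the Fock space over $\mathfrak h$. It is quantum white noise with drift $\sqrt n\,W_\rho$, together with classical noise in at most $m^2$ directions.

We measure the size of $\mathcal S$ by
$$\eta_p=\inf_{\Pi}\ \sup_{\rho\in\mathcal S}\operatorname{Tr}\rho(I-\Pi),$$
where $\Pi$ ranges over projections of rank at most $p$.

**Theorem 2.2.** *Let $\mathcal S$ be dominated by a state of rank $m$ with constant $c$. For all $n\in\mathbb N$ and $L>0$,*
$$\Delta(\mathcal E_n,\mathcal G_{n,L})\le\frac{11m}{\sqrt{cL}}+\frac{16m^2L^2}{\sqrt n}+\varepsilon_n,$$
*where*
$$\varepsilon_n=\inf_{p\in\mathbb N,\ 0<k\le\sqrt n/2}\Big\{2e^{-k^2/3}+6k\Big(\eta_p+\frac{pm}{k\sqrt n}\Big)^{1/2}\Big\}.$$

**Corollary 2.3 (Global asymptotic normality).** *Let $\mathcal S$ be a compact set of states, all of the same finite rank. Then $\mathcal S$ is dominated by a state of finite rank, and*
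$$\Delta(\mathcal E_n,\mathcal G_{n,L_n})\to0\qquad\text{whenever } L_n\to\infty\text{ and }L_n=o(n^{1/4}).$$
*If $\dim\mathcal H<\infty$, one may take $W_\rho=\sqrt\rho$, and $L_n=n^{1/5}$ gives $\Delta=O(n^{-1/10})$.*

**Remark 2.4.** The rank assumption cannot simply be dropped. Take $\rho_t=\operatorname{diag}(1-t,t)$ and $W_\rho=\sqrt\rho$, and compare $t=0$ with $t=1/n$. The trace distance between the two states tends to $2(1-e^{-1})$ in $\mathcal E_n$, but to $2\sqrt{1-e^{-1}}$ in $\mathcal G_{n,L_n}$.

### 2.4. The obstruction

The covariance in (1.1) does not depend on $n$, whereas that of $\mathcal G_{n,L_n}$ diverges. We now decide when the divergence can be avoided.

**Definition 2.5.** A sequence of Gaussian models $\{N(a_n(\rho),V_n(\rho)+iS);\rho\in\mathcal S\}$ on a fixed algebra $\mathrm{CCR}(S)$ is *tame* if

(a) all $V_n(\rho)$ lie in one compact set of positive definite matrices;

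(b) for each $M$, $V_n(\rho)-V_n(\rho')\to0$ uniformly over $\|\rho-\rho'\|\le M/\sqrt n$.

Nothing is required of the means $a_n$.

An *isospectral model* is a compact smooth submanifold $\mathcal S$, possibly with boundary, of a unitary orbit of states on $\mathbb C^D$. Write $\rho=\sum_a\lambda_a\Pi_a(\rho)$, with distinct eigenvalues $\lambda_a\ge0$ and $\sum_a\Pi_a=I$. Every tangent vector at $\rho$ has the form $u=i[K_u,\rho]$ with $K_u$ Hermitian. The two-form
$$\omega(u,v)=\operatorname{Im}\operatorname{Tr}\rho K_uK_v=\sum_a\lambda_a\operatorname{Im}\operatorname{Tr}\Pi_a\,d\Pi_a(u)\,d\Pi_a(v)$$
does not depend on the choice of generators. Let $c_1(\Pi_a)$ be the first Chern class of the bundle $\operatorname{ran}\Pi_a$ over $\mathcal S$. By the Chern–Weil formula, $\omega$ is closed and
$$[\omega]=-\pi\sum_a\lambda_a\,c_1(\Pi_a)\in H^2(\mathcal S;\mathbb R).$$

**Theorem 2.6.** *For an isospectral model the following are equivalent.*

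(i) *$\mathcal E_n$ is asymptotically equivalent to a tame sequence of Gaussian models.*

(ii) *$\mathcal E_n$ is asymptotically equivalent to $\{N(\sqrt n\,f(\rho),V(\rho)+iS)\}$ for some $S$ and some smooth functions $f$ and $V$.*

(iii) *$\sum_a\lambda_ac_1(\Pi_a)=0$ in $H^2(\mathcal S;\mathbb R)$.*

*If (iii) fails, then $\liminf_n\Delta(\mathcal E_n,\mathcal F_n)>0$ for every tame sequence $\mathcal F_n$.*

The mechanism is as follows. Symplectic area turns out to be a statistical invariant, and a closed surface in a linear phase space has total symplectic area zero. In (2.2) the informative modes carry the form $\omega$, while a set of mirror modes carries $-\omega$. The noise erases the information in the mirror modes.

One may also ask for a pure white noise model, as in [14]. Here curvature is an obstruction even when the topology is trivial.

**Theorem 2.7.** *Suppose that $\mathcal S$ contains a nonempty open subset of the pure states of some two-dimensional subspace. Then, for arbitrary Hilbert spaces $\mathfrak k_n$ and arbitrary maps $a_n:\mathcal S\to\mathfrak k_n$,*
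$$\liminf_{n\to\infty}\Delta\big(\mathcal E_n,\{\chi(a_n(\rho));\rho\in\mathcal S\}\big)>0 .$$

## 3. Applications to quantum statistics

### 3.1. The Holevo bound with unknown parameter

For a weight matrix $G_\theta>0$, the Holevo bound [8] is
$$C_\theta=\inf\Big\{\operatorname{Tr}G_\theta\operatorname{Re}Z+\operatorname{Tr}\big|\sqrt{G_\theta}\operatorname{Im}Z\sqrt{G_\theta}\big|\Big\},\qquad Z_{jk}=\operatorname{Tr}\rho_\theta A_kA_j .$$
The infimum is over bounded observables $A_1,\dots,A_d$ with $\operatorname{Tr}A_j\partial_k\rho_\theta=\delta_{jk}$.

**Corollary 3.1.** *Let $\Theta\subset\mathbb R^d$ be compact and convex. On a neighbourhood of $\Theta$, let $\theta\mapsto\rho_\theta$ be injective and $C^1$ in trace norm, with constant finite rank and linearly independent partial derivatives. Let $G_\theta>0$ be continuous. There is a single sequence of estimators $\hat\theta_n$ on $\rho_\theta^{\otimes n}$ such that, for every $b>0$,*
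$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\Big(\mathbb E_\theta\min\big\{b,\ n(\hat\theta_n-\theta)^{\mathsf T}G_\theta(\hat\theta_n-\theta)\big\}-C_\theta\Big)\le0 .$$

Two-step estimators attaining the Holevo bound have been constructed before [22, 23]. Corollary 3.1 illustrates how such statements reduce to a Gaussian calculation. It is uniform across eigenvalue crossings and allows infinite dimension.

### 3.2. Qubit and spin models

**Example 3.2 (Faithful qubit states).** Let $\mathcal S$ be the Bloch ball of radius $r\in(0,1)$. By Corollary 2.3, $\mathcal E_n$ lies within $O(n^{-1/10})$ of a Gaussian model with four modes.

On the sphere of radius $r'\in(0,r]$, the class in Theorem 2.6(iii) is $r'c_1(\Pi_+)\ne0$, where $\Pi_+$ belongs to the larger eigenvalue. Restricting the index set cannot increase $\Delta$. Hence no neighbourhood of $I/2$ has a tame Gaussian approximation, although the local limit at $I/2$ is a classical Gaussian shift [19, Example 3.2].

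**Example 3.3 (Pure states).** Fix a unit vector $e\in\mathcal H$, and consider a compact set of unit vectors $\psi$ with $\langle e,\psi\rangle\ge c>0$. With $\tau=|e\rangle\langle e|$, the equivalent Gaussian model is
$$\mathbb E\,\chi\big((\sqrt n+iL_nH)\psi\big),\qquad H\sim N(0,1).$$
One real noise variable suffices, in any dimension. If the set contains an open piece of a Bloch sphere, Theorem 2.7 shows that no change of drift allows it to be omitted.

**Example 3.4 (A direction encoded in a spin).** Let $\rho_0$ be a spin-$j$ state commuting with $J_z$, and let $\mathcal S$ be its orbit under rotations. On the sphere of directions, $\omega$ is $\pm\frac12\operatorname{Tr}\rho_0J_z$ times the area form. A tame approximation therefore exists exactly when the mean spin is zero.

For $j=3/2$, put weight $1/4$ on $J_z=3/2$ and weight $3/4$ on $J_z=-1/2$. Both eigenbundles are nontrivial, yet their weighted classes cancel and Theorem 2.6(ii) holds.

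## 4. Concluding remarks

Compact quantum models of fixed finite rank are globally Gaussian, with the square-root likelihood ratio in the role of the root density. For isospectral manifolds, one cohomology class decides whether the classical form (1.1) survives.

Three questions remain. The first is to treat infinite rank, where one would hope for a theorem containing that of [14]. The second is to find the exact criterion for tameness when the spectrum varies. The third is to determine the best rate in Theorem 2.2 and its true dependence on the dimension.

## Appendix A. Proofs

### A.1. Proofs of Theorem 2.2 and Corollary 2.3

We use the bound
$$\|\chi(Z)-\chi(Z')\|_1=2\big(1-e^{-\|Z-Z'\|^2}\big)^{1/2}\le2\|Z-Z'\| \tag{A.1}$$
and four standard operations on coherent states.

- A displacement adds a given vector to $Z$.
- A passive unitary replaces $Z$ by $UZ$.
- A beam splitter maps $\chi(Z)$ to $\chi(\sqrt{1-s^2}Z)\otimes\chi(sZ)$.
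- Heterodyne detection on a finite dimensional subspace $\mathfrak h_0$ returns $Z_0+\xi$. Here $Z_0$ is the projection of $Z$, and $\xi$ is standard complex Gaussian with $\mathbb E\|\xi\|^2=\dim\mathfrak h_0$.

These combine into a gentle measurement. For $0<s\le1$, apply the beam splitter to the modes of $\mathfrak h_0$ only. Heterodyne the second output and divide the result by $s$ to obtain $y$. Then displace the remaining system by $(1-\sqrt{1-s^2})y$. The outcome and the remaining state are
$$y=Z_0+\xi/s,\qquad \chi(Z+\xi'),\quad \|\xi'\|\le s\|\xi\| . \tag{A.2}$$

With $du$ the Haar probability measure on the unitary group of $\mathcal K$, define
$$\mathcal T_t=\Big\{\int\chi(\sqrt t\,W_\rho u)\,du;\ \rho\in\mathcal S\Big\}.$$

**Lemma A.1.** *$\mathcal T_t$ is exactly equivalent to the model consisting of a $\mathrm{Poisson}(t)$ number of copies of $\rho$.*

*Proof.* This is the random purification argument of [17]; we include it to cover infinite dimension. Identify $\mathfrak h$ with $\mathcal H\otimes\mathbb C^m$, so that $W_\rho u$ purifies $\rho$. Averaging over scalar phases shows that the state in $\mathcal T_t$ is the Poisson direct sum over $N$ of
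$$\sigma_N=\int|W_\rho u\rangle\langle W_\rho u|^{\otimes N}du .$$
The partial trace of $\sigma_N$ is $\rho^{\otimes N}$, which gives one direction.

For the other, decompose under the symmetric group:
$$\mathcal H^{\otimes N}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal P_\lambda,\qquad(\mathbb C^m)^{\otimes N}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal P_\lambda .$$
By Schur–Weyl duality, the nonzero $\mathcal V_\lambda$ are inequivalent irreducible representations of $U(m)$. The symmetric subspace of $\mathfrak h^{\otimes N}$ is $\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda\otimes\mathbb Ce_\lambda$, with $e_\lambda\in\mathcal P_\lambda\otimes\mathcal P_\lambda$ maximally entangled. Schur's lemma and the partial trace give, for some operators $s_\lambda$ on $\mathcal U_\lambda$,
$$\sigma_N=\bigoplus_\lambda s_\lambda\otimes\frac{I}{\dim\mathcal V_\lambda},\qquad \rho^{\otimes N}=\bigoplus_\lambda s_\lambda\otimes\frac{I}{\dim\mathcal P_\lambda}.$$
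Measuring $\lambda$ and replacing the maximally mixed factor maps $\rho^{\otimes N}$ to $\sigma_N$. ∎

**Lemma A.2.** $\Delta(\mathcal E_n,\mathcal T_n)\le\varepsilon_n$.

*Proof.* Put $n_0=k\sqrt n$ and $n_\pm=n\pm n_0$. We first amplify $\mathcal T_{n_-}$ to $\mathcal T_{n_+}$.

For $Z=W_\rho u$, split $\chi(\sqrt{n_-}Z)$ into $\chi(\sqrt{n_--n_0}\,Z)\otimes\chi(\sqrt{n_0}Z)$. Heterodyne the second factor on $\Pi\mathfrak h$, where $\operatorname{rank}\Pi\le p$. This gives $\hat Z=\Pi Z+\xi/\sqrt{n_0}$, with
$$\mathbb E\|\hat Z-Z\|^2\le\operatorname{Tr}\rho(I-\Pi)+pm/n_0 .$$
Displace the first factor by $\kappa\hat Z$, where $\kappa=\sqrt{n_+}-\sqrt{n_--n_0}\le3k$. By (A.1),
$$\delta(\mathcal T_{n_-},\mathcal T_{n_+})\le6k(\eta_p+pm/n_0)^{1/2}.$$

Since $n_+\le3n/2$, the Chernoff bounds show that $\Pr\{\mathrm{Poisson}(n_-)>n\}$ and $\Pr\{\mathrm{Poisson}(n_+)<n\}$ are at most $e^{-k^2/3}$. By discarding copies and using Lemma A.1, both $\delta(\mathcal E_n,\mathcal T_{n_-})$ and $\delta(\mathcal T_{n_+},\mathcal E_n)$ are at most $2e^{-k^2/3}$. A beam splitter lowers $t$ without error. The two chains
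$$\mathcal E_n\to\mathcal T_{n_-}\to\mathcal T_{n_+}\to\mathcal T_n,\qquad\mathcal T_n\to\mathcal T_{n_-}\to\mathcal T_{n_+}\to\mathcal E_n$$
prove the claim. ∎

**Lemma A.3.** $\Delta(\mathcal T_n,\mathcal G_{n,L})\le11m/\sqrt{cL}+16m^2L^2/\sqrt n$.

*Proof.* We may assume $cL\ge1$, since otherwise the bound exceeds $2$. Write
$$W=W_\rho,\qquad P=P_\rho,\qquad g=e^{iLH/\sqrt n},\qquad x=L\|H\|/\sqrt n .$$
Since $\|W\|=1$,
$$\|W(g-I-iLH/\sqrt n)\|\le x^2/2. \tag{A.3}$$

*From $\mathcal G_{n,L}$ to $\mathcal T_n$.* By (A.1) and (A.3), $\gamma_{n,L}(\rho)$ is within $m^2L^2/\sqrt n$ of $\mathbb E\chi(\sqrt n\,Wg)$. Right multiplication by a Haar unitary maps the latter exactly to the state of $\mathcal T_n$.

*From $\mathcal T_n$ to $\mathcal G_{n,L}$.* We construct a channel that works on $\chi(\sqrt n\,Wu)$ for every $u$. Apply (A.2) with $s=(cL)^{-1/2}$ to the $m^2$ modes $\mathfrak h_0=\{Z:\operatorname{ran}Z\subset\mathcal K\}$. By (2.1),
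$$Y:=T^*y/\sqrt n=Pu+e,\qquad\|e\|\le\|\xi\|/(s\sqrt n).$$
Take the polar decomposition $Y=|Y^*|\hat u$. Draw $H$ independently, and multiply the amplitude on the right by $\hat u^*g$. Given $\xi$ and $H$, the output is within $2s\|\xi\|$ of $\chi(\sqrt n\,Wvg)$, where $v=u\hat u^*$.

The inequality $\||A|-|A'|\|\le\sqrt2\|A-A'\|$ of Araki and Yamagami [1] gives
$$\|P(v-I)\|\le\|Pu-Y\|+\||Y^*|-P\|\le3\|e\| .$$
Let $Q$ be the support projection of $P$, and put $B=Q(v-I)$. Then $Wv=W+WB$ and
$$\|B\|\le\epsilon:=\frac{3\|\xi\|}{cs\sqrt n}.$$
From $(Qv)(Qv)^*=Q$ we get $BQ+QB^*=-BB^*$. The anti-Hermitian matrix
$$A=B-B^*-\tfrac12(BQ-QB^*)$$
therefore satisfies $QA=B+\frac12BB^*$ and $\|A\|\le3\epsilon$. Consequently
$$Wvg-W\Big(I+A+\frac{iLH}{\sqrt n}\Big)=W\Big(g-I-\frac{iLH}{\sqrt n}\Big)+WB(g-I)-\tfrac12WBB^*,$$
which has norm at most $(x+\epsilon)^2/2$. Thus $\chi(\sqrt n\,Wvg)$ is within $\sqrt n(x+\epsilon)^2$ of
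$$\chi\big(W(\sqrt n\,I+iL(H+H_0))\big),\qquad H_0=-i\sqrt n\,A/L .$$

The Hermitian matrix $H_0$ is independent of $H$. Given $\xi$, the $L^1$ distance between the laws of $H+H_0$ and $H$ is at most $\|H_0\|\le9\|\xi\|/(csL)$. Since $\mathbb E\|\xi\|^2=\mathbb E\|H\|^2=m^2$, the total error is at most
$$2sm+\frac{9m}{csL}+\frac{m^2}{\sqrt n}\Big(L+\frac3{cs}\Big)^2 .$$
Finally, $1/(cs)=\sqrt{L/c}\le L$, which gives the stated bound. ∎

Lemmas A.2 and A.3 prove Theorem 2.2.

*Proof of Corollary 2.3.* By compactness and constancy of rank, all nonzero eigenvalues are at least some $\lambda>0$. Compactness also gives $\eta_p\to0$. Choose a projection $\Pi$ of finite rank $m$ with $\operatorname{Tr}\rho(I-\Pi)\le\lambda/2$ on $\mathcal S$. Then $\sqrt\rho\,\Pi\sqrt\rho\ge\lambda/2$ on $\operatorname{supp}\rho$, and this operator has the same nonzero eigenvalues as $\Pi\rho\Pi$. So $\Pi/m$ dominates $\mathcal S$ with $c^2=\lambda/(2m)$.

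Taking first $k$, then $p$, then $n$ large shows that $\varepsilon_n\to0$. In dimension $D$, take $\Pi=I$, $p=D$ and $k=\sqrt{\log n}$. ∎

### A.2. The local limit of an isospectral model

From here to the end of Section A.4, take $\tau=I/D$. Thus $\mathfrak h=M_D(\mathbb C)$ and $W_\rho=\sqrt\rho$.

Let $\mathfrak m_\rho$ consist of the Hermitian $K$ with $\Pi_aK\Pi_a=0$ for all $a$. For $u$ tangent to the orbit, choose the unique generator $K_u\in\mathfrak m_\rho$. Put
$$E_\rho=\{iK\sqrt\rho:K\in\mathfrak m_\rho\},\qquad E'_\rho=\{i\sqrt\rho K:K\in\mathfrak m_\rho\},\qquad \mu_\rho(u)=iK_u\sqrt\rho .$$

Direct calculation shows that $\omega_0$ restricts to $\omega$ on $E_\rho$ and to $-\omega$ on $E'_\rho$, and that the two spaces are $\omega_0$-orthogonal. These restrictions are nondegenerate, because $\operatorname{Im}\operatorname{Tr}\rho KK'=\frac12\|K'\|^2$ for $K'=i[K,\rho]$. By counting dimensions, $E_\rho\oplus E'_\rho$ is the space of all block off-diagonal matrices.

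By the Stone–von Neumann theorem, the Fock space is a tensor product of three irreducible systems. They belong to $E_\rho$, to $E'_\rho$ and to the block diagonal matrices. Let $\nu_{\rho,u}$ be the vacuum restricted to the first system and displaced by $\mu_\rho(u)$. This is a Gaussian shift model with invertible commutator matrix.

Fix $M$, and let $B_n(\rho)=\{\rho'\in\mathcal S:\|\rho'-\rho\|\le M/\sqrt n\}$. For $\rho'\in B_n(\rho)$, let $u(\rho')$ be the orthogonal projection of $\sqrt n(\rho'-\rho)$ onto the tangent space of $\mathcal S$ at $\rho$. It differs from $\sqrt n(\rho'-\rho)$ by $O(n^{-1/2})$, uniformly.

The next lemma is a form of the known local theorem [9, 20]. We deduce it from Theorem 2.2.

**Lemma A.4.** *Uniformly in $\rho\in\mathcal S$, the Le Cam distance between $\{\rho'^{\otimes n}\}$ and $\{\nu_{\rho,u(\rho')}\}$, both indexed by $\rho'\in B_n(\rho)$, tends to zero.*

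*Proof.* Fix $L$ and write $u=u(\rho')$. On the orbit the square root agrees with a fixed polynomial, so
$$\sqrt n(\sqrt{\rho'}-\sqrt\rho)=\mu_\rho(u)-i\sqrt\rho K_u+O(n^{-1/2}).$$
After displacement by $-\sqrt{n\rho}$, the state $\gamma_{n,L}(\rho')$ therefore differs by $o(1)$ from
$$\mathbb E\,\chi\big(\mu_\rho(u)+iL\sqrt\rho\,(H-K_u/L)\big).$$
Omitting $K_u/L$ costs $O(M/L)$.

The block diagonal modes now form an independent factor that does not depend on $u$. The rest is $(\mathrm{id}\otimes\mathcal D_L)(\sigma)$ displaced by $\mu_\rho(u)$. Here $\sigma$ is the vacuum of $E_\rho\oplus E'_\rho$, and $\mathcal D_L$ displaces the $E'_\rho$ system by $L$ times a nondegenerate Gaussian vector.

We claim that $\|\mathcal D_L(X)\|_1\to0$ as $L\to\infty$ for every traceless trace-class $X$. If $X$ is the difference between an operator and a displaced copy of it, the norm is $O(1/L)$. By irreducibility, only scalars annihilate all such differences. The Hahn–Banach theorem shows that they span a dense subspace of the traceless operators, which proves the claim.

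Let $\sigma'$ be the second marginal of $\sigma$. Then $\sigma-\nu_{\rho,0}\otimes\sigma'$ is a trace-norm limit of sums $X_1\otimes X_2$ with $X_2$ traceless. Hence
$$\|(\mathrm{id}\otimes\mathcal D_L)(\sigma)-\nu_{\rho,0}\otimes\mathcal D_L(\sigma')\|_1\to0\qquad(L\to\infty).$$
This norm does not depend on $\rho$, by unitary covariance. Apply Theorem 2.2, and let $n\to\infty$ and then $L\to\infty$. ∎

### A.3. Proof of Theorem 2.6: (iii) implies (ii)

*Step 1: the drift.* Write $\omega=d\alpha$. Let $x_1,\dots,x_{D^2}$ be linear coordinates on the Hermitian matrices. On $\mathcal S$ we can write $\alpha=\sum_jp_j\,dx_j$ with smooth $p_j$. Then $f=p+ix$ embeds $\mathcal S$ in $\mathbb C^{D^2}$, and $f^*\omega_0=\omega$.

*Step 2: the covariance.* Let $\mathbb C^q=\mathbb C^{D^2}\oplus\mathfrak h$. For $0\le t\le\pi/2$, the map
$$F_t=(\sin t\ df,\ \cos t\ \mu_\rho):T_\rho\mathcal S\to\mathbb C^q$$
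is injective and pulls $\omega_0$ back to $\omega$. Differentiating in $t$ shows that $\omega_0(\dot F_tu,F_tv)$ is symmetric in $u$ and $v$. Hence the form
$$b_t(y,z)=\omega_0(\dot F_tF_t^+y,z)+\omega_0(\dot F_tF_t^+z,y)-\omega_0(\dot F_tF_t^+y,F_tF_t^+z)$$
is symmetric and smooth in $(t,\rho)$. It satisfies $b_t(F_tu,z)=\omega_0(\dot F_tu,z)$.

Define $\Xi_t$ by $\omega_0(\Xi_ty,z)=b_t(y,z)$. It lies in the symplectic Lie algebra, and $\Xi_tF_t=\dot F_t$. The solution of $\dot g_t=\Xi_tg_t$ with $g_0=I$ thus satisfies $g_tF_0=F_t$. Restricting $g_{\pi/2}$ to $0\oplus E_\rho$ gives a smooth family of symplectic embeddings
$$\iota_\rho:E_\rho\to\mathbb C^q,\qquad\iota_\rho\mu_\rho=df .$$

Let $\zeta_\rho$ be the product of two centred Gaussian states: $\nu_{\rho,0}$ transported to $\iota_\rho E_\rho$, and the vacuum restricted to the symplectic complement. Its covariance is smooth in $\rho$. Let $\mathcal F_n$ consist of the states $\zeta_\rho$ displaced by $\sqrt n f(\rho)$. This model has the form required in (ii).

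On $B_n(\rho)$, displace by $-\sqrt n f(\rho)$. By continuity of Gaussian states, the state at $\rho'$ is then uniformly $o(1)$-close to $\zeta_\rho$ displaced by $df(u(\rho'))$. That state is the product of $\nu_{\rho,u(\rho')}$ and a state independent of $\rho'$. Lemma A.4 now gives, for every $M$,
$$\sup_\rho\Delta\big(\mathcal E_n|_{B_n(\rho)},\mathcal F_n|_{B_n(\rho)}\big)\to0. \tag{A.4}$$

*Step 3: patching.* Call a sequence of models $\{\phi_\rho^{(n)}\}$ *localisable* if the following holds for every $\epsilon>0$, with some $M$ and all large $n$. There is a channel that maps each $\phi_\rho^{(n)}$ to within $\epsilon$ of $Q_\rho\otimes\phi_\rho^{(n)}$. Here $Q_\rho$ is a probability distribution on a finite subset of $\mathcal S$ not depending on $\rho$, and is concentrated on $B_n(\rho)$.

We show that $\mathcal F_n$ is localisable. Let $\varphi$ be the standard normal density. The isometry
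$$\psi\mapsto\Big(y\mapsto\prod_{j=1}^{2q}\sqrt{\varphi(y_j-sX_j)}\,\psi\Big)$$
converges strongly to $\psi\mapsto\sqrt\varphi^{\,\otimes2q}\otimes\psi$ as $s\to0$. Apply it and read $y$. For small $s$, the output is close to $N(0,I)\otimes\zeta_\rho$, uniformly over the compact set $\{\zeta_\rho\}$.

Shifting the mean of the input by $a$ shifts $y$ by $sa$ and shifts the output by $a$. So $y/s$ estimates the mean with Gaussian error of size $1/s$. Choose the point of a finite $n^{-1/2}$-net of $\mathcal S$ whose mean is nearest to $y/s$. Since $f$ is bi-Lipschitz, this point lies in $B_n(\rho)$ with probability near one when $M$ is large.

The same argument applies to $\mathcal G_{n,L}$ for fixed $L$, since $\rho\mapsto\sqrt\rho$ is an embedding. It follows that $\mathcal E_n$ is localisable: pass to $\mathcal G_{n,L}$ with $L$ large, localise, and return.

Now localise either model, and apply the channel from (A.4) centred at the observed point. Both deficiencies are at most $\epsilon+o(1)$, with $\epsilon$ arbitrary. ∎

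The implication from (ii) to (i) is immediate.

### A.4. The converse, and proof of Theorem 2.7

The following invariance is obtained from a family of monotone metrics in the sense of Petz [16].

**Lemma A.5.** *Suppose that the shift models $\phi_h=N(\mu h,V+iS)$ and $\phi'_h=N(\mu'h,V'+iS')$ have Le Cam distance zero on every bounded subset of $\mathbb R^d$, and that $S'$ is invertible. Then*
$$\mu^{\mathsf T}S^+\mu=\mu'^{\mathsf T}S'^{-1}\mu' .$$

*Proof.* For $z\in\mathbb C^d$, let $\partial_z\phi=\sum_jz_j\partial_j\phi_h|_{h=0}$; the derivatives exist in norm. For $|\beta|<1$, put
$$\langle B,A\rangle_\beta=\tfrac{1+\beta}2\phi_0(B^*A)+\tfrac{1-\beta}2\phi_0(AB^*).$$
Let $I_\beta(z)$ be the least constant such that $|\partial_z\phi(A)|^2\le I_\beta(z)\langle A,A\rangle_\beta$ for all bounded $A$.

Set $\ell=(V+i\beta S)^{-1}\mu z$. Evaluation on Weyl operators shows that $\partial_z\phi(A)=\langle(\ell^{\mathsf T}X)^*,A\rangle_\beta$. The Cauchy–Schwarz inequality and bounded approximation of $\ell^{\mathsf T}X$ then give
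$$I_\beta(z)=z^*\mu^{\mathsf T}(V+i\beta S)^{-1}\mu z .$$

By hypothesis there are channels $\Lambda_j$ with $\Lambda_j\phi_h\to\phi'_h$ uniformly near $0$. Taking difference quotients, and using that channels are contractions, gives $\Lambda_j\partial_z\phi\to\partial_z\phi'$. Apply the defining inequality of $I_\beta$ to $\Lambda_j^*(A)$, and use the Kadison–Schwarz inequality. In the limit this yields $I'_\beta\le I_\beta$. By symmetry,
$$\mu^{\mathsf T}(V+i\beta S)^{-1}\mu=\mu'^{\mathsf T}(V'+i\beta S')^{-1}\mu'. \tag{A.5}$$

Both sides are rational in $\beta$, so we may let $\beta\to\infty$. The right side tends to zero. On the left,
$$(V+i\beta S)^{-1}\to V^{-1/2}\Pi_0V^{-1/2},$$
where $\Pi_0$ projects onto the kernel of $V^{-1/2}SV^{-1/2}$. Hence $\Pi_0V^{-1/2}\mu=0$. It follows that $\mu=SS^+\mu$ and $\mu^{\mathsf T}(V+i\beta S)^{-1}\to0$. Therefore
$$i\beta\,\mu^{\mathsf T}(V+i\beta S)^{-1}\mu=\mu^{\mathsf T}S^+\mu-\mu^{\mathsf T}(V+i\beta S)^{-1}VS^+\mu\ \longrightarrow\ \mu^{\mathsf T}S^+\mu .$$
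The same limit holds for the primed model, and (A.5) gives the result. ∎

Put $\Omega(a,b)=\frac14a^{\mathsf T}S^+b$. The normalisation is such that, for oscillator modes, $\Omega$ takes the value $\omega_0(Z,Z')$ on the means produced by displacements $Z$ and $Z'$.

**Lemma A.6.** *Suppose that $\mathcal E_n$ is asymptotically equivalent to a tame sequence with means $a_n$. Uniformly over $\rho$ in a compact subset of the interior of $\mathcal S$, and over $\rho',\rho''\in B_n(\rho)$,*
$$\Omega\big(a_n(\rho')-a_n(\rho),\,a_n(\rho'')-a_n(\rho)\big)=\omega\big(u(\rho'),u(\rho'')\big)+o(1). \tag{A.6}$$

*Proof.* It suffices to prove this along a further subsequence of any sequence of base points $\rho_n$. We may assume that $\rho_n\to\rho$ and $V_n(\rho_n)\to V$. In a chart at $\rho$, let $\rho_{n,h}$ be the point obtained by adding $h/\sqrt n$ to the coordinates of $\rho_n$.

Choose unitaries $U_n\to I$ with $U_n\rho U_n^*=\rho_n$. Together with Lemma A.4, they show that $\{\rho_{n,h}^{\otimes n}\}$ converges in Le Cam distance to $\{\nu_{\rho,h}\}$ on bounded sets of $h$. By tameness, so does
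$$\{N(d_n(h),V+iS)\},\qquad d_n(h)=a_n(\rho_{n,h})-a_n(\rho_n).$$

The fidelity of $N(a,V+iS)$ and $N(b,V+iS)$ is $\exp(-\frac18(a-b)^{\mathsf T}V^{-1}(a-b))$. Fidelity is monotone under channels and uniformly continuous in norm. Hence $|d_n(h)-d_n(k)|^2_{V^{-1}}$ converges, locally uniformly, to a quadratic form in $h-k$.

Let $\mu_n$ be the linear map that agrees with $d_n$ on the coordinate vectors. It is bounded in $n$, and polarisation shows that $d_n(h)-\mu_nh\to0$ locally uniformly. Pass to a subsequence with $\mu_n\to\mu$. Lemma A.5 applies to $\{N(\mu h,V+iS)\}$ and $\{\nu_{\rho,h}\}$. It gives $\Omega(\mu h,\mu k)=\omega(h,k)$, which proves (A.6). ∎

*Proof that (i) implies (iii).* Let $\sigma$ be a smooth singular $2$-simplex in the interior of $\mathcal S$. Divide its domain into $N^2$ congruent triangles, with $N=\lceil\sqrt n\rceil$. On each small triangle, half the right side of (A.6) equals $n$ times the integral of $\sigma^*\omega$, up to a uniform $o(1)$. Moreover,
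$$\Omega(b-a,c-a)=\Omega(a,b)+\Omega(b,c)+\Omega(c,a).$$
When we sum over the triangles, the interior edges cancel. This leaves
$$n\int_\sigma\omega=\frac12\sum_{(\rho,\rho')}\Omega\big(a_n(\rho),a_n(\rho')\big)+o(n), \tag{A.7}$$
where the sum runs over the oriented edges of the subdivided boundary.

For a $2$-cycle the boundary sums cancel as well, so its $\omega$-period is zero. Every homology class has a smooth representative in the interior. By de Rham's theorem, $[\omega]=0$. The argument is valid along any subsequence of $n$, which proves the last assertion of Theorem 2.6. ∎

*Proof of Theorem 2.7.* We may take $\mathcal S$ to be a closed cap of pure qubit states. Suppose that $\Delta\to0$ along a subsequence.

For a pure state, $E_\rho$ is a complex line and $\nu_{\rho,u}=\chi(\mu_\rho(u))$. The norm $\|\mu_\rho(u)\|$ is the metric of a round sphere of radius $1/2$, and $\omega$ is its area form up to sign.

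The proof of Lemma A.6 applies with $\Omega=\omega_0$. Indeed, the fidelity step works in any Hilbert space. A passive unitary then moves the range of $\mu_n$ into a fixed copy of $\mathbb C^2$, with all other modes in the vacuum. Thus (A.7) holds. The fidelity step also gives
$$\|a_n(\rho')-a_n(\rho)\|=\|\mu_\rho(u(\rho'))\|+o(1).$$

Take a smaller cap, with area $A>0$ and perimeter $\ell$. Parametrise it by polar coordinates on a square, divided into two simplices. The map $a_n$ sends the subdivided boundary circle to a closed polygon $\Gamma$ of length $\sqrt n\,\ell+o(\sqrt n)$. By (A.7),
$$\Big|\frac12\oint\omega_0(\Gamma,\dot\Gamma)\Big|=nA+o(n).$$

Parametrise $\Gamma$ at constant speed on $[0,2\pi]$ and subtract its mean. Wirtinger's inequality bounds the left side by $\frac12\int\|\dot\Gamma\|^2=(\text{length})^2/(4\pi)$. Hence $4\pi A\le\ell^2$. But a cap on a sphere of radius $1/2$ satisfies $\ell^2=4\pi A-4A^2$, a contradiction. ∎

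### A.5. Proof of Corollary 3.1

We first check that $C_\theta$ is continuous. A family $(A_j)$ feasible at $\theta$ becomes feasible at a nearby point after a linear recombination close to the identity. So $C_\theta$ is upper semicontinuous, and hence bounded on $\Theta$.

Deleting the block of $A_j$ on $\ker\rho_\theta$ changes neither $Z$ nor the constraints. After this deletion, $\|A_j\|^2\le2\operatorname{Tr}\rho_\theta A_j^2/\lambda$, where $\lambda$ bounds the nonzero eigenvalues from below. Nearly optimal families can thus be chosen uniformly bounded, and the same recombination proves uniform continuity.

Choose $\tau$ dominating a compact neighbourhood of $\Theta$, and write $W_\theta=W_{\rho_\theta}$. This is an injective $C^1$ immersion. For a suitable projection $\Pi$ of finite rank, $\theta\mapsto\Pi W_\theta$ is therefore bi-Lipschitz on $\Theta$.

Fix $L$ and $s$, and work in $\mathcal G_{n,L}$. Apply (A.2) to the modes $\Pi\mathfrak h$. Let $\tilde\theta$ minimise $\|y-\sqrt n\,\Pi W_{\tilde\theta}\|$ over a finite $n^{-1/2}$-net of $\Theta$. Then $\sqrt n(\tilde\theta-\theta)$ is bounded in probability, uniformly in $\theta$. Given $H$ and $\xi$, the remaining state is coherent, with amplitude
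$$Z_*=W_\theta(\sqrt n\,I+iLH)+\xi' .$$

Choose uniformly bounded $A_j$ that are optimal at $\tilde\theta$ to within $1/n$, and put $Y_j=A_jW_{\tilde\theta}$. The field operators of the $Y_j$ have means $2\operatorname{Re}\langle Y_j,Z_*\rangle$ and complex covariance $\operatorname{Tr}\rho_{\tilde\theta}A_kA_j$. Holevo's Gaussian measurement [8, Chapter 6] gives a normal outcome $x$ with these means. Its covariance $\Sigma$ satisfies $\operatorname{Tr}G_{\tilde\theta}\Sigma\le C_{\tilde\theta}+1/n$.

We have
$$2\operatorname{Re}\langle Y_j,\partial_kW_{\tilde\theta}\rangle=\delta_{jk},\qquad\operatorname{Re}\langle Y_j,iW_{\tilde\theta}H\rangle=0 .$$
The second identity says that this measurement does not see the added noise. Define
$$\hat\theta_j=\tilde\theta_j+x_j/\sqrt n-2\operatorname{Re}\langle Y_j,W_{\tilde\theta}\rangle .$$
Then $\sqrt n(\hat\theta-\theta)$ is a conditionally $N(0,\Sigma)$ vector plus $O(s\|\xi\|)+o_P(1)$, uniformly in $\theta$.

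Transfer this estimator to $\mathcal E_n$ by Theorem 2.2. The limit superior in the corollary is then at most a constant, depending on $b$, times $s+L^{-1/2}$. A diagonal choice of $s\to0$ and $L\to\infty$ completes the proof. ∎
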